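# Exponential Mass Splitting and #P-Hardness of Consecutive Averaging in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory inference from weighted point clouds calls for methods that let mass split. The Wasserstein Lane–Riesenfeld (WLR) algorithm does this by repeated optimal transport averaging. It converges at a linear rate, but its cost has been analyzed only when no splitting occurs. We determine the worst-case size of its output for the quadratic cost and every degree $M\ge2$, when small masses are not discarded. If the solver returns basic plans, $R$ refinements enlarge a cloud by a factor $O(\rho_M^R)$, where $\rho_2$ is the golden ratio and $\rho_M=3\cdot2^{M-3}$ for $M\ge3$. This order is attained in the plane by clouds with $O(M^3R^2)$ points, nearly uniform weights and unique optimal plans. The same construction shows that computing the second moment of the limit curve to a prescribed number of bits is #P-hard when the weights are given in binary.

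## 1 INTRODUCTION

A population that evolves in time is often observed only through a few snapshots, each of them a weighted point cloud. Banerjee et al. (2025) turn such snapshots into a curve of measures by running the B-spline algorithm of Lane and Riesenfeld (1980) with optimal transport (OT) midpoints. A main attraction of their method, WLR, is that trajectories split automatically when the weights do not match.

Two estimates support its efficiency. First, the error after $R$ refinements is $O(2^{-R})$. Second, for $T+1$ clouds of $n$ points and degree $M$, the running time is $O(2^R(T+M)n^3\log n)$, *provided that every transport plan is one-to-one*. The proviso excludes mass splitting. In the one weighted experiment for which that paper reports running times, they rise from 25 minutes at $R=4$ to more than a day at $R=6$.

Could the proviso be removed? A plan between two clouds may have about as many entries as both clouds together, so each average might double the size. On the other hand, neighboring clouds are computed from the same parents and approach each other quickly, so one might expect them to be matched one-to-one almost at once. On the line, the size indeed stays bounded. We show that in the plane the crude count is the truth.

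The results, all for the quadratic cost, $M\ge2$ and no discarding of small masses, are as follows.

1. **Sharp output size.** We attach an explicit number $a(v)$ to each output position $v$. With basic plans, the cloud at $v$ has at most $a(v)(n-1)+1$ atoms. If $v$ is at level $R$ and away from the ends of the data, there are planar inputs for which it has at least $a(v)(n-1-2M^3R^2)+1$ atoms (Theorem 1). The largest $a(v)$ is twice a Fibonacci number for $M=2$, and has order $(3\cdot 2^{M-3})^R$ for $M\geq 3$. The weights can be arbitrarily close to uniform, and the limit curve contains an equally large cloud.
2. **Hardness for every algorithm.** For uniform clouds of equal size, linear convergence gives $B$ bits of the second moment of a limit cloud in time polynomial in $B$ and the input length. For planar clouds with binary weights, this task is #P-hard (Theorem 2).
3. **A way to steer the algorithm.** Both results come from inputs that force WLR to reroute prescribed amounts of mass at prescribed averaging steps, however late (Proposition 5). All optimal plans are unique, so the examples do not depend on the solver.

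We also mention related work. Baccou and Liandrat (2024) and Dyn and Sharon (2025) prove convergence of subdivision schemes for measures and in metric spaces, and Mattar and Sharon (2025) use OT averages for multiscale analysis. We know of no earlier lower bound on the output size of these schemes. The closest complexity results concern Wasserstein barycenters. These can be chosen sparse (Anderes et al., 2016), and they are computable in polynomial time in fixed dimension, although NP-hard in general (Altschuler and Boix-Adserà, 2021, 2022). Repeated pairwise averaging thus behaves worse in the plane than a barycenter does.

Section 2 fixes notation, Section 3 gives the construction, and Sections 4 and 5 prove the two theorems.

## 2 PRELIMINARIES

### 2.1 Problem formulation

A *cloud* $\mu$ is a finitely supported probability measure, and $|\mu|$ is its number of atoms. Given an optimal plan $\gamma$ for the cost $|x-y|^2$, the OT average with parameter $\alpha$ is the image of $\gamma$ under $\operatorname{av}_\alpha(x,y)=(1-\alpha)x+\alpha y$. No entry of $\gamma$ is discarded. This is also the setting of the convergence theorem of Banerjee et al. (2025).

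A plan is *basic* if it is a vertex of the transportation polytope, as with the simplex method. A basic plan between $\mu$ and $\mu'$ has at most $|\mu|+|\mu'|-1$ nonzero entries.

The input is a sequence $\mu_0,\dots,\mu_T$, continued to all integers by repeating the end clouds. One WLR refinement lists every cloud twice and then, $M$ times, replaces the sequence by the midpoints of neighbors. Throughout, $M\ge2$.

We use one standard fact (Ambrosio et al., 2008, Lemma 7.2.1 and Theorem 7.2.2).

> **(G)** If $\gamma$ is optimal, $\alpha,\alpha'\in[0,1]$, and at least one of them lies in $(0,1)$, then the image of $\gamma$ under $(\operatorname{av}_\alpha,\operatorname{av}_{\alpha'})$ is the only optimal plan between the two OT averages.

By (G), doubling followed by two rounds of midpoints amounts to taking the averages with parameters $1/4$ and $3/4$.

### 2.2 The array of consecutive averages

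We arrange the computation in rows of *vertices*. Neighbors in a row form an *edge*, and each edge is one transport problem. Row $0$ is $\mathbb Z$. If $M-1$ divides $i$, row $i+1$ has two vertices on each edge of row $i$, at parameters $1/4$ and $3/4$. Otherwise it has one, at parameter $1/2$. *Level* $R$ is row $(M-1)R$. We write $\nu_v$ for the cloud at vertex $v$.

**Edges.** An edge is *inherited* if both endpoints lie on the same edge of the previous row. All other edges, including those of row $0$, are *free*. A free edge outside row $0$ joins vertices on two adjacent edges, its *parents*. It is the right child of one and the left child of the other. Inherited edges are never adjacent, so at least one parent is free. We denote right and left by $\sigma=+1$ and $\sigma=-1$.

**Paths.** From a vertex at parameter $\alpha$ on the edge $(w,w')$, step to $w$ with probability $1-\alpha$ and to $w'$ otherwise. Starting from $v$, this gives a random path $\pi$ ending at a vertex $\pi_0$ of row $0$. We write $\mathbb P_v$ and $\mathbb E_v$ for its law and expectation. The vertices it can visit, including $v$, are the *ancestors* of $v$.

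The ancestors in a row are consecutive. Undoing a round of midpoints adds one ancestor, and $2M-1$ consecutive quarter points lie on at most $M$ edges. Hence a vertex at any level has

$$\text{at most } M+1 \text{ ancestors at each level, and at most } 2M-1 \text{ in each row.}\tag{1}$$

A vertex is *interior* if its ancestors in row $0$ lie in $[0,T]$. An edge is interior if both endpoints are.

**Time.** Put $t(v)=\mathbb E_v\pi_0$. Times are equally spaced in each row. The spacing is $2^{-R}$ at level $R$ and at least $2^{-i}$ in row $i$. We also use
$$\hat t(v)=\mathbb E_v\min\{\max\{\pi_0,0\},T\}\in[0,T],$$
which is nondecreasing along rows and equals $t$ at interior vertices.

The limit curve is $\nu^\infty(t)=\lim\nu_{v_R}$, where $v_R$ is at level $R$ and $|t(v_R)-t|\le2^{-R}$. By Theorem 1 of Banerjee et al. (2025) and its proof, the $W_2$ error is $O_M(2^{-R})$ times the largest distance between neighboring input clouds.

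**Half-rows.** For an edge $f$, the *half-row* $h=(f,\sigma)$ consists of the vertices in the row of $f$ on side $\sigma$ of its center. Let $\chi_h$ be the indicator that $\pi$ visits $h$.

### 2.3 Certifying unique optimal plans

Let $\Gamma$ be a finite set of pairs of points, with projections $\Gamma_1$ and $\Gamma_2$. The *excess* of a cycle $(x_1,y_1),\dots,(x_k,y_k)$ in $\Gamma$ is $\sum_i\langle x_i,y_i-y_{i+1}\rangle$, with indices modulo $k$. The cycle is *simple* if $k\geq2$, the $x_i$ are distinct and the $y_i$ are distinct.

Call $\Gamma$ *rigid* if all simple cycles have positive excess. Every cycle then has nonnegative excess, because a cycle with a repeated point splits into two shorter cycles with the same total excess. Subsets of rigid sets are rigid.

Part (a) of the next lemma is the usual cyclical monotonicity argument. Part (b) is the exchange argument behind the greedy rule of Hoffman (1963).

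**Lemma 1.** *Let $\Gamma$ be rigid.*

*(a) A coupling supported in $\Gamma$ is the only optimal plan between its marginals.*

*(b) If $\langle x-x',y-y'\rangle>0$ for all $x'\in\Gamma_1\setminus\{x\}$ and $y'\in\Gamma_2\setminus\{y\}$, then $\Gamma\cup\{(x,y)\}$ is rigid.*

*(c) If $(x,y)\in\Gamma$ and $\langle x-x',\xi\rangle>0$ for all $x'\in\Gamma_1\setminus\{x\}$, then $\Gamma\cup\{(x,y+\xi)\}$ is rigid. The same holds with the two coordinates exchanged.*

*Proof.* (a) Any other plan arises by moving positive amounts of mass around simple cycles of the support. Each unit moved raises the cost by twice the excess.

For (b) and (c), take a simple cycle whose first element is the new pair. In (b), deleting that pair lowers the excess by $\langle x-x_k,y-y_2\rangle>0$. In (c), replacing it by $(x,y)$ lowers the excess by $\langle x-x_k,\xi\rangle>0$. In both cases a cycle in $\Gamma$ remains, and its excess is nonnegative. ∎

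## 3 STEERING MASS THROUGH CONSECUTIVE AVERAGING

Suppose that the plan on some edge pushes a mass $u$ along a line segment. The cumulative masses on the segment are then shifted by $u$ on one side of the edge, and later averages superimpose the shifted and unshifted distributions. Pushes at many edges generate subset sums, and distinct sums give distinct atoms.

The difficulty is that we choose only the input, while the pushes must occur at exact places deep in the array. We therefore describe the entire run of the algorithm in advance and then certify every plan.

### 3.1 Networks

A *string* is a map $X$ from the vertices to $\mathbb R^2$. A *network* is a family of strings carrying a finite total mass. It defines a measure at each vertex, and a coupling on each edge $(v,v')$ with support $\{(X(v),X(v'))\}$. The network is *rigid* if all these supports are rigid. We use three kinds of strings.

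- A **node** is an affine function of $\hat t$. All nodes have the same mass $m_0>0$.
- A **cable** from a node $A$ to a node $B$ is specified by finitely many *transfers* $(h,u_h)$, where $h$ is a half-row and $u_h\in\mathbb R$. Put $S=\sum u_h\chi_h$ and take $m>\sum|u_h|$. The cable consists of the strings
$$X_z(v)=\mathbb E_v\big[\mathbf 1_{\{S\ge z\}}A(\pi_0)+\mathbf 1_{\{S<z\}}B(\pi_0)\big],\qquad z\in[-m,m],\tag{2}$$
weighted by Lebesgue measure in $z$. Only finitely many are distinct.
- A **switch** is specified by nodes $P,K,Q$ and half-rows $h,h'$. Here $h$ is in an earlier row than $h'$, and no path visits both. The switch is one string, of some mass $u$:
$$Z(v)=\mathbb E_v\big[\chi_hQ(\pi_0)+\chi_{h'}K(\pi_0)+(1-\chi_h-\chi_{h'})P(\pi_0)\big].\tag{3}$$

Every string is thus an *average of nodes*: $X(v)=\mathbb E_vN_\pi(\pi_0)$ for a node $N_\pi$ depending on the path.

For $v$ at parameter $\alpha$ on $(w,w')$, put $\bar X(v)=\operatorname{av}_\alpha(X(w),X(w'))$. We compare the measure given by the strings $X$ with the one given by the strings $\bar X$. A contribution $u(\delta_{N'(v)}-\delta_{N(v)})$ to their difference at every $v\in h$ is called a *move* of mass $u$ from $N$ to $N'$ on $h$. The difference consists exactly of the following moves.

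- Nodes satisfy $X=\bar X$ and make no move.
- For a cable, let $\theta$ be the sum of $u_h$ over the half-rows containing $v$. Using (2) for all real $z$, we have $X_z(v)=\bar X_{z-\theta}(v)$. Also, $\bar X_z(v)=A(v)$ for $z\le-m+|\theta|$ and $\bar X_z(v)=B(v)$ for $z\geq m-|\theta|$. So each transfer moves $u_h$ from $B$ to $A$ on $h$.
- A switch has $\bar Z=P$ on $h\cup h'$, with $Z=Q$ on $h$ and $Z=K$ on $h'$. Elsewhere $Z=\bar Z$. So it moves $u$ from $P$ to $Q$ on $h$, and from $P$ to $K$ on $h'$.

A network is *balanced* if its moves cancel at every vertex outside row $0$. Half-rows in row $0$ merely affect the input.

**Lemma 2.** *Normalize a rigid balanced network to total mass one, and apply WLR to its clouds in row $0$. Then every transport problem has a unique solution, and $\nu_v$ is the cloud of the network at $v$.*

*Proof.* Suppose that the clouds agree in one row. By Lemma 1(a), the algorithm uses the couplings of the network on that row. Its next row is therefore given by the strings $\bar X$. By balance, it is also given by the strings $X$. ∎

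### 3.2 Adding cables and switches

**Lemma 3.** *Let $A$ be a node of a rigid network, and suppose that $\langle A-N,\xi\rangle>0$ at every vertex, for every other node $N$. Let $B=A+p\,\xi$, where $p>0$ is affine in $\hat t$. Adding the node $B$ and a cable from $A$ to $B$, with any transfers, preserves rigidity.*

*Proof.* Strings are averages of nodes, so $A(v)$ is the only point of the old cloud at $v$ that maximizes $\langle\cdot,\xi\rangle$. We have $X_z=A+\phi_z\xi$, where $\phi_z$ increases with $z$ from $0$ to $p$.

On an edge $(v,v')$, start from $(A(v),A(v'))$ and add the pairs of the cable in order of increasing $z$, advancing one coordinate at a time. The coordinate that stays fixed is always the unique maximizer of $\langle\cdot,\xi\rangle$ on its side, so Lemma 1(c) applies. The last pair is $(B(v),B(v'))$. ∎

A switch will serve as a timer. Fix an integer $r\geq0$ and put $\eta=4^{-r-1}/T$. A *run* in direction $\sigma$ is a sequence of interior free edges $g_i,\dots,g_j$ in rows $i,\dots,j$, with $i<j\le r$, in which each edge is the $\sigma$-child of the preceding one. To a run we attach
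$$h=(g_i,-\sigma),\qquad h'=(g_j,\sigma),\qquad \lambda(v)=\mathbb E_v\chi_h,\qquad\lambda'(v)=\mathbb E_v\chi_{h'}.$$
Induction on $l$ shows that in row $l$, for $i\le l\le j$,

$$\lambda=0\ \text{ on }(g_l,\sigma),\qquad \lambda\ge4^{-(l-i)}\ge\eta\ \text{ on }(g_l,-\sigma).\tag{4}$$

In particular, no path visits both $h$ and $h'$.

Let $w_l$ be the endpoint of $g_l$ on side $\sigma$. The vertex $w_{l+1}$ lies on the edge beyond $w_l$, so $\sigma(t(w_{l+1})-t(w_l))\ge2^{-l-2}$. Let $t^*$ be the mean of $t(w_{j-1})$ and $t(w_j)$. Define the *clock* of the run by $\tau=\sigma(\hat t-t^*)/T$. Then

$$|\tau|\le1,\qquad \tau(w_l)\le-\eta\ \text{ for } i\le l<j,\qquad\tau\ge\eta\ \text{ on }h'.\tag{5}$$

By (4) and (5), the following inequalities hold in row $j$. By averaging, they hold in all later rows too:

$$1-\lambda'\le\lambda/\eta,\qquad\tau\ge\eta-2\lambda/\eta.\tag{6}$$

Given a coordinate vector $\mathbf e$, write $\xi^\parallel=\langle \xi,\mathbf e\rangle$, and let $\xi^\perp$ be the other coordinate of $\xi$. For $0<b\le D$, put $\kappa=b\eta/(4D)$ and
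$$\mathcal C=\{\xi:|\xi^\perp|\le\kappa\xi^\parallel\},\qquad\mathcal D=\{\xi:\xi^\parallel\ge2\kappa|\xi^\perp|\}.$$
These are convex cones with $\mathcal C\subset\mathcal D$. A nonzero vector of $\mathcal C$ and a nonzero vector of $\mathcal D$ have positive inner product. We say that $x$ *dominates* $x'$ if $x-x'\in\mathcal D$. This relation is transitive.

In the next lemma, mass arrives from a very distant node $Q$. It is matched to whichever of $P$ and $K$ lies farther in direction $\mathbf e$, and the clock reverses this choice exactly at $g_j$.

**Lemma 4.** *Fix a run with clock $\tau$. Let $\mathcal F$ be a rigid network with values in a disc of diameter $D$. Suppose that it has nodes $P,K$ with $(K-P)^\parallel=b\tau$, and that at each vertex every string is dominated by $P$ or by $K$. Let $Q=P+\ell$ be affine in $\hat t$, where*
$$\ell^\parallel=s\ge\frac{80D^2}{b\eta^3}\ \text{ is constant},\qquad|\ell^\perp|\le D .$$
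*Adding the node $Q$ and the switch (3) preserves rigidity. Moreover, $Q-X\in\mathcal C$ for every string $X$ of the enlarged network.*

*Proof.* Note that $\kappa s\ge20D/\eta^2$ and $\kappa\le1$. Let $O=P$ in rows before $j$, and $O=K$ from row $j$ on. Call a vertex *far* if $\lambda\ge\eta^2/4$ there. Inside expectations, nodes are evaluated at $\pi_0$.

*Step 1: $Z-O\in\mathcal C$ everywhere.* Before row $j$, this vector is $\mathbb E[\chi_h\ell]$, and $\ell\in\mathcal C$. From row $j$ on, it is $\mathbb E[\chi_h\ell+(1-\chi_{h'})(P-K)]$. By (6), its parallel component is at least $\lambda(s-D/\eta)$, and its other component has size at most $2\lambda D/\eta$.

*Step 2: at a far vertex, $Z-X\in\mathcal C$ for all $X\in\mathcal F$.* Write
$$Z-X=\mathbb E[\chi_h\ell]+\mathbb E[\chi_{h'}(K-P)]+(P-X).$$
The parallel component is at least $\eta^2s/4-2D$, and the other has size at most $3D$. The claim follows from $\kappa(\eta^2s/4-2D)\geq3D$.

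*Step 3: $O$ dominates all of $\mathcal F$ at each $w_l$ with $l<j$, and at each vertex from row $j$ on that is not far.* In the first case $\tau\le-\eta$ by (5). In the second, $\tau\ge\eta/2$ by (6). Since $b\eta/2=2\kappa D$, the node $O$ dominates both $P$ and $K$ in either case.

*Step 4: adding $Z$.* Fix an edge. If both endpoints are far, use Step 2 and Lemma 1(b). If the edge is before row $j$ and neither endpoint is far, then $\lambda=0$ at both by (4). So $Z=P$ there, and no new pair appears.

In every remaining case, one endpoint $v$ is covered by Step 3, and the other endpoint $v'$ is either far or covered by Step 3. Thus $O$ dominates $\mathcal F$ at $v$, and by Steps 1–3, $Z$ dominates $\mathcal F$ at $v'$. Apply Lemma 1(c) twice, along
$$(O(v),O(v'))\ \longrightarrow\ (O(v),Z(v'))\ \longrightarrow\ (Z(v),Z(v')).$$
Both displacements lie in $\mathcal C$ by Step 1, and a zero displacement is skipped.

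*Step 5: adding $Q$.* For $X\in\mathcal F$, we have $Q-X=\ell+(P-X)\in\mathcal C$. Also,
$$Q-Z=\mathbb E[(1-\chi_h)\ell+\chi_{h'}(P-K)].$$
Since $\lambda'\le1-\lambda$, its parallel component is at least $(1-\lambda)(s-D)$, and its other component has size at most $2(1-\lambda)D$. So $Q-Z\in\mathcal C$, and Lemma 1(b) applies on every edge. ∎

### 3.3 Pushing mass at prescribed edges

A single run travels in one direction only. To reach an arbitrary free edge we chain several switches, each of which starts the next on a much smaller spatial scale.

**Proposition 5.** *Let $E$ be a set of interior free edges in rows at most $r$, let $u_e>0$ for $e\in E$, and let $q\ge1$. There are half-rows $h_e=(e,\pm1)$ and a rigid balanced network with the following properties.*

1. *It contains constant nodes $N_0,\dots,N_q$, equally spaced on a line, and a "central" cable from each $N_{i-1}$ to $N_i$ with*
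$$S=\sum_{e\in E}u_e\chi_{h_e}.\tag{7}$$
2. *It has at most $r+3$ further nodes for each $e\in E$ outside row $0$, and their number does not depend on $q$. The nodes are distinct at every vertex.*
3. *Any $m_0>0$ and $m>\sum u_e$ may be used. The numbers $u_e$ for $e$ in row $0$ enter only the central cables.*
4. *The nodes do not depend on the $u_e$. They have rational coefficients, computable in time polynomial in $q,r,T$ and $|E|$.*

*Proof.* All rigidity arguments below hold for arbitrary transfers, so we may add transfers to existing cables at any point. We maintain two nodes $A,B$ such that, at every vertex:

- $A$ has a strictly smaller first coordinate than every other node;
- $B$ has a strictly smaller second coordinate than every other node.

We also maintain a path of cables from $B$ to $A$, the *trunk*, which passes through $N_q,\dots,N_0$ in that order.

Start with $N_i=(i,-i)$, $A=N_0$, $B=N_q$ and the central cables. This network is rigid by Lemma 3. For each $e\in E$ in row $0$, choose either half-row $h_e$ and give every central cable the transfer $(h_e,u_e)$. Treat the other edges $e\in E$ one at a time, in any order, as follows.

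*The runs.* Passing repeatedly to a free parent connects $e$ to row $0$ through interior free edges. Split this chain into maximal runs, numbered $1,\dots,k$ starting from $e$. Here $k\le r$. Run $i$ leads from an edge $f_i$ to an edge $f_{i-1}$, with direction $\sigma_i$ and clock $\tau_i$. Thus $f_0=e$, the edge $f_k$ is in row $0$, and $\sigma_{i+1}=-\sigma_i$.

Put $h_e=h_0=(f_0,\sigma_1)$, and $h_i=(f_i,-\sigma_i)$ for $i\geq1$. The half-rows $h,h'$ of run $i$ are then $h_i,h_{i-1}$. Put $\tau_{k+1}=0$.

*Three cables.* Apply the similarity $(x,y)\mapsto-\varepsilon(x+y,x-y)$ to the current network. Take for $\varepsilon$ the largest power of $1/2$ that puts all nodes within $1/100$ of the origin. Rigidity is preserved. Among the nodes, $A$ now strictly maximizes $\langle\cdot,(1,1)\rangle$ and $B$ strictly maximizes $\langle\cdot,(1,-1)\rangle$. Writing $A_x,B_x$ for their first coordinates, define
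$$P=A+\Big(1+B_x-A_x-\frac{\tau_1}{100}\Big)(1,1),\qquad K=B+(1,-1),\qquad J=P+(-2,3).$$
These nodes stay within $0.06$ of $(1,1)$, $(1,-1)$ and $(-1,4)$ respectively.

Add cables from $A$ to $P$, from $B$ to $K$, and from $P$ to $J$, in that order. Lemma 3 applies to the first by the property of $A$. It applies to the second because $P-A$ is orthogonal to $(1,-1)$. It applies to the third because $\langle\cdot,(-2,3)\rangle$ exceeds $1/2$ at $P$ and is below $1/2$ at all other nodes present.

*The switches.* Let $\mathbf e_i=(1,0)$ for odd $i$ and $\mathbf e_i=(0,1)$ for even $i$. Put $\beta=10^6\eta^{-3}$ and
$$s_i=\beta^{i^2},\qquad D_i=10s_{i-1},\qquad b_1=\frac1{100},\qquad b_{i+1}=\frac{s_{i-1}}{100}\quad(i\geq1).$$
Let $Q_0=P$, $K_1=K$, $K_2=J$, and $K_i=Q_{i-2}$ for $i\ge3$, where

$$Q_i=K_{i+1}+s_i\mathbf e_i-b_{i+1}\tau_{i+1}\mathbf e_{i+1},\qquad1\le i\le k.\tag{8}$$

For $i=1,\dots,k$, apply Lemma 4 to run $i$, with parameters $\mathbf e_i,b_i,D_i$ and with $Q_{i-1},K_i,Q_i$ in the roles of $P,K,Q$. Give each switch $Z_i$ the mass $u_e$. Write $\kappa_i,\mathcal C_i,\mathcal D_i$ for the associated constant and cones, and note that $\kappa_i\le1/4000$. We check the hypotheses.

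- **Diameter.** By induction and (8), all strings present before step $i$ lie within $5s_{i-1}$ of the origin.
- **Clock.** We have $\langle K_i-Q_{i-1},\mathbf e_i\rangle=b_i\tau_i$. This follows from the definition of $P$ for $i=1$, and from (8) otherwise.
- **Length.** For $i=1$, we have $\ell=(\beta-2,\,3-b_2\tau_2)$ and $\beta-2\ge8\cdot10^5\eta^{-3}$, as required. For $i\ge2$, we have $|\ell^\perp|\le b_{i+1}\le D_i$ and $\ell^\parallel=s_i=\beta^2s_{i-1}^2/s_{i-2}\geq80D_i^2/(b_i\eta^3)$.
- **Domination for $i=1$.** The node $P$ dominates $J$ and all nodes near the origin, and $K$ dominates $B$. Since strings are averages of nodes, $K$ dominates its own cable and $P$ dominates all remaining strings.
- **Domination for $i\ge2$.** The node $K_i$ dominates every node present other than $Q_{i-1}$. For $i=2$ this follows from the positions above. For $i\ge3$ it follows from the last assertion of Lemma 4 at step $i-2$, because $\mathcal C_{i-2}\subset\mathcal D_i$. The node $Q_{i-1}$ dominates itself. The only other string involving it is $Z_{i-1}$, through paths that visit $h_{i-1}$. On that half-row $\tau_i\ge\eta$, so
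$$K_i-Q_{i-1}=b_i\tau_i\mathbf e_i-s_{i-1}\mathbf e_{i-1}\in\mathcal D_i,$$
since $2\kappa_is_{i-1}=b_i\eta/20$. Conditioning in (3) on the vertex where the path meets the row of $h_{i-1}$ shows that $K_i$ dominates $Z_{i-1}$.

*Balance.* Switch $i$ moves $u_e$ from $Q_{i-1}$ to $Q_i$ on $h_i$, and from $Q_{i-1}$ to $K_i$ on $h_{i-1}$. The half-row $h_k$ is in row $0$ and imposes no condition. On $h_i$ with $2\le i<k$, the moves of switches $i$ and $i+1$ cancel.

If $k\ge2$, the net move on $h_1$ is from $P$ to $J$. Cancel it by a transfer on the cable joining these nodes. On $h_0=h_e$, the move is from $P$ to $K$. Cancel it by moving $u_e$ along every cable of the path $K,B,\dots,A,P$. This adds $u_e\chi_{h_e}$ to $S$ on each central cable. No cable receives more than one transfer for $e$.

*The invariant.* By (8), $\langle Q_i,\mathbf e_i\rangle\ge s_i/2$ for $i\ge1$. The other coordinate of $Q_1$ exceeds $3$. For $i\ge2$, the other coordinate of $Q_i$ is at least $s_{i-1}/2-s_{i-1}/100>0$. Hence $J$ and $K$ can serve as the new $A$ and $B$, with trunk $K,B,\dots,A,P,J$.

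We have added $k+3$ nodes. Each was strictly extreme in some direction when it was added, so the nodes are distinct. The numbers introduced for $e$ have polynomially many bits, and the similarity adds polynomially many bits to the old ones. This proves the remaining assertions. ∎

## 4 COMPLEXITY ANALYSIS

Put $a(v)=1$ in row $0$. If $v$ lies on the edge $(w,w')$, put
$$a(v)=\begin{cases}a(w)+a(w')&\text{if the edge is free},\\ a(w)\ \ (=a(w'))&\text{if it is inherited.}\end{cases}$$

**Theorem 1.** *Consider WLR of degree $M\geq2$, with quadratic cost and no discarding of mass.*

*(a) In any dimension, if the input clouds have at most $n$ atoms and all plans used are basic, then $|\nu_v|\le a(v)(n-1)+1$ at every vertex.*

*(b) Let $V$ be a set of interior vertices at level $R\geq1$. Let $n_0=2M^3R^2|V|$ and $n\ge n_0+2$. There are planar input clouds with $n$ atoms each, and with weights arbitrarily close to $1/n$, such that all optimal plans at all levels are unique and*
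$$|\nu_w|\ge a(w)(n-1-n_0)+1$$
*for every ancestor $w$ of a vertex in $V$. For $v\in V$, the limit cloud $\nu^\infty(t(v))$ satisfies the same lower bound as $\nu_v$.*

*Proof.* (a) We show by induction that the plan on the edge carrying $v$ has at most $a(v)(n-1)+1$ nonzero entries. On a free edge, this follows from the bound for basic plans. On an inherited edge, (G) shows that the plan is an image of the plan that produced both endpoints.

(b) Let $E$ consist of the free edges on which some ancestor of a vertex in $V$ lies. They belong to rows at most $r=(M-1)R-1$. By (1), there are at most $(2M-2)|V|$ of them in each row. Apply Proposition 5, taking for the $u_e$ the numbers $1,2,4,\dots$ in any order. The number of further nodes is at most $(r+3)\,r\,(2M-2)|V|\le n_0$. We can therefore choose $q\ge n-1-n_0$ so that there are exactly $n$ nodes.

In row $0$ every string sits at a node, and the clouds are constant beyond each end of $[0,T]$. So they form an input with $n$ atoms per cloud. Their normalized weights tend to $1/n$ as $m_0\to\infty$. Lemma 2 identifies the output and gives uniqueness of all plans.

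We claim that the sum (7) takes at least $a(w)$ values under $\mathbb P_w$, for every ancestor $w$. This is clear in row $0$. Suppose that $w$ lies on $e=(w',w'')$. Up to a common shift, its values are those under $\mathbb P_{w'}$ together with those under $\mathbb P_{w''}$. This settles the case of an inherited edge. If $e$ is free, then $e\in E$ and exactly one endpoint belongs to $h_e$. The two sets of values then differ in the binary digit $u_e$, so they are disjoint. This proves the claim.

At $w$, the $i$th central cable occupies the points
$$N_{i-1}+\mathbb P_w(S<z)\,(N_i-N_{i-1}),\qquad z\in[-m,m].$$
There are at least $a(w)+1$ of these, including both ends. The $q$ central cables together give at least $qa(w)+1$ atoms.

From level $R$ on, every string is refined by the classical Lane–Riesenfeld rule. In the limit, $\mathbb P_w(S<z)$ is therefore replaced by $\sum_wB_w(t)\,\mathbb P_w(S<z)$. Here $w$ ranges over level $R$, and $B_w\ge0$ is the B-spline centered at $t(w)$. Since $B_v(t(v))>0$, at time $t(v)$ this function of $z$ jumps wherever $\mathbb P_v(S<z)$ does. ∎

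The ratio of the two bounds tends to one as $n\to\infty$. Thus $a(v)$ is the exact worst-case growth factor at every interior vertex of level $R$. It remains to evaluate it. Label each edge by the value of $a$ at the vertices lying on it.

- For $M=2$, each refinement keeps the labels and inserts between neighbors their sum. This gives twice Stern's diatomic array, whose row maxima are the Fibonacci numbers (Lehmer, 1929).
- For $M\ge3$, suppose that all edges at some level have label $c$. The labels in the next row alternate between $c$ and $2c$. In the row after that they all equal $3c$, and each further row up to the next level doubles them.

For $T\geq M$ and $R\geq1$ we obtain the following values, where $F_1=F_2=1$.

| Degree | Largest $a(v)$ over interior $v$ at level $R$ | Growth per level $\rho_M$ |
|---|---|---|
| $M=2$ | $2F_{R+1}$ | $(1+\sqrt5)/2$ |
| $M=3$ | $4\cdot3^{R-1}$ | $3$ |
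| $M\ge4$ | $(3\cdot2^{M-3})^R$, at every $v$ | $3\cdot2^{M-3}$ |

**Running time.** Fix $M$, and take $T=M$, $|V|=1$, $n=n_0+2$ and $m_0=1$. The input then has length polynomial in $R$. For $M\ge3$, a single output cloud has at least $3^R$ atoms. For $M=2$, a single transport problem joins clouds with at least $2F_R$ and $2F_{R-1}$ atoms. Its coupling matrix, which Algorithm 2 of Banerjee et al. (2025) forms explicitly, has $\Omega(2.6^R)$ entries. Hence, for every $M\ge2$, that implementation with its threshold set to zero admits no bound of the form $2^R\operatorname{poly}(n,T,R)$ on weighted data.

## 5 EXTENSION TO THE HARDNESS OF THE LIMIT CURVE

A large cloud might still have a short description from which useful quantities can be computed. For instance, the mean of $\nu^\infty(t)$ is the classical B-spline of the input means. We show that the second moment is already hard. It equals $W_2^2(\nu^\infty(t),\delta_0)$, the squared error against a held-out cloud consisting of one point.

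**Theorem 2.** *Fix $M\ge2$, and consider WLR with quadratic cost and no discarding of mass. The following problem is #P-hard under polynomial-time Turing reductions, even for inputs on which all optimal plans are unique. Given planar clouds $\mu_0,\dots,\mu_{2M+1}$ with rational points and weights in binary, a rational time $t$, and an integer $B$ in unary, compute $\int|x|^2\,d\nu^\infty(t)$ to within $2^{-B}$.*

The proof extracts the expected absolute value of a random signed sum from the second moment. The #P-hardness of such expectations is known (see Dughmi and Xu, 2016). We include the short reduction in the form we need.

*Proof.* We reduce from the standard #P-complete counting version of Subset Sum. Given positive integers $c_1,\dots,c_L$ and $0\le c\le\sum c_i$, it asks for the number $\mathcal N$ of subsets with sum $c$.

*Step 1: the masses.* Put $H=2\sum c_i+1$ and
$$u_{2i-1}=5^iH+c_i,\qquad u_{2i}=5^iH,\qquad y=c+H\sum_{i=1}^L5^i .$$
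Suppose that $\sum_{j=1}^{2L}\delta_ju_j=y$ with $\delta_j\in\{0,\pm1\}$. Reducing modulo $H$ gives $\sum\delta_{2i-1}c_i=c$. Hence $\sum5^i(\delta_{2i-1}+\delta_{2i}-1)=0$, which forces each pair $(\delta_{2i-1},\delta_{2i})$ to be $(1,0)$ or $(0,1)$. So there are exactly $\mathcal N$ solutions.

Let $\mathcal A$ be the event that $\delta_0\ne0$ and $\delta_0y+\sum_{j\geq1}\delta_ju_j=0$. If $\delta_0,\dots,\delta_{2L}$ are differences of independent fair bits, then

$$\mathbb P(\mathcal A)=\frac{\mathcal N}{2\cdot8^{L}}.\tag{9}$$

*Step 2: nearly independent bits from paths.* Let $k$ be the least integer with
$$2(2L+1)(M+3)2^{-k}\le8^{-L}/10.$$
Let $e_0$ be the edge $(M,M+1)$ of row $0$, with center $t_0=M+1/2$. For $1\le i\le2L$, choose a free edge $e_i$ at level $ik$ whose center $t_i$ satisfies $|t_i-t_{i-1}|\le2^{-ik}$. This is possible because at least every other edge is free. All endpoints have times in $[M,M+1]$, so the edges are interior by (1).

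Apply Proposition 5 to these edges with $q=1$, and write $\chi_i=\chi_{h_{e_i}}$. Put $t=t_{2L}$. Let $v$ be a vertex at any level $R\ge(2L+1)k$ with $|t(v)-t|\le2^{-R}$.

In the row of $e_i$, the function $w\mapsto\mathbb E_w\chi_i$ is $2^{ik}$-Lipschitz in $t(w)$, and reflection about $t_i$ turns it into its complement. Averaging preserves both properties. Thus, in all later rows,
$$\big|\mathbb E_w\chi_i-\tfrac12\big|\le2^{ik}\,|t(w)-t_i|.$$
Now let $w$ be an ancestor of $v$ at level $(i+1)k$. By (1) and the bound $|t-t_i|\le2\cdot2^{-(i+1)k}$, we have $|t(w)-t_i|\le(M+3)2^{-(i+1)k}$.

The bits $\chi_{i+1},\dots,\chi_{2L}$ are determined by the time the path reaches level $(i+1)k$. By the Markov property, the conditional mean of $\chi_i$ given these bits is within $(M+3)2^{-k}$ of $1/2$. So the law of $(\chi_0,\dots,\chi_{2L})$ is within $(2L+1)(M+3)2^{-k}$ of uniform in total variation.

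Take two independent paths from $v$, mark the second by a prime, and put $\delta_i=\chi_i-\chi_i'$. Then (9) gives

$$\Big|\mathbb P_v(\mathcal A)-\frac{\mathcal N}{2\cdot8^{L}}\Big|\le\frac{8^{-L}}{10}.\tag{10}$$

*Step 3: a second difference.* Form three networks, with $u_{e_i}=u_i$ for $i\ge1$ and with $u_{e_0}=u\in\{y-1,y,y+1\}$. Use $m_0=1$ and $m=y+2+\sum_{i\geq1} u_i$ in all three. They have the same total mass $W$ and differ only in the central cable. By Lemma 2, each describes a run of WLR with unique plans. Let $I_v(u)$ be the second moment of $\nu_v$.

With $F(z)=\mathbb P_v(S<z)$, the central cable satisfies
$$|X_z(v)|^2=(1-F)|N_0|^2+F|N_1|^2-F(1-F)|N_1-N_0|^2.$$
The integral $\int_{-m}^m F\,dz=m-\mathbb E_vS$ is affine in $u$, while $\int_{-m}^m F(1-F)\,dz=\frac12\mathbb E_v|S-S'|$. For an integer $x$, we have $|x+1|-2|x|+|x-1|=2\cdot\mathbf 1_{\{x=0\}}$. Therefore
$$I_v(y+1)-2I_v(y)+I_v(y-1)=-\frac{|N_1-N_0|^2}{W}\,\mathbb P_v(\mathcal A).$$

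The networks do not depend on $R$. Let $R\to\infty$, and write $I(u)$ for the second moment of $\nu^\infty(t)$. By (10), the number
$$\frac{2\cdot8^LW}{|N_1-N_0|^2}\,\big(2I(y)-I(y+1)-I(y-1)\big)$$
is within $1/5$ of $\mathcal N$. The chosen edges lie in the first $O_M(L^2)$ rows. By Proposition 5, the three inputs and the prefactor are computable in polynomial time. Three queries with polynomially many bits of precision therefore determine $\mathcal N$. ∎

### 5.1 Discussion

Dimension two is the smallest possible for Theorem 1(b). On the line, OT averaging is linear in quantile functions. By (1), an output cloud then has at most $(M+1)(n-1)+1$ atoms at every level.

Weights with large denominators are also needed. If all input weights are multiples of $1/U$, basic plans preserve this property, so no cloud has more than $U$ atoms. One cloud at level $R$ requires only $O(M^2R)$ transport problems. With a polynomial-time solver that returns basic plans, linear convergence then solves the problem of Theorem 2 in time polynomial in $U$, $B$ and the input length. This covers uniform clouds of equal size. Theorem 2 shows that the dependence on $U$ cannot be made polynomial in $\log U$ unless $\mathrm{FP}=\#\mathrm P$.

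Our examples use exponentially large ratios of distances, and the atoms they create are light and tightly clustered. They give no obstruction to low-accuracy variants that merge or discard atoms, and they make no claim about typical data.

## 6 CONCLUSIONS

For the quadratic cost, the one-to-one hypothesis in the complexity bound for WLR cannot be dropped, even for nearly uniform weights in the plane. Away from the ends of the data, the elementary count of atoms is asymptotically attained for every degree $M\geq2$. Despite its linear convergence, the scheme defines a curve whose second moment is #P-hard to evaluate to high precision. Our inputs grow with the refinement level. We leave open whether one finite input with irrational weights can produce clouds of unbounded size when all optimal plans are unique.
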